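# Two Bounds Make Two Tails: A Corrected Pass@k Law for the Latent Instance Difficulty Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two-tail mixture law of Levi (2026). It asserts that the pass@$k$ failure rate in the Latent Instance Difficulty (LID) model is a sum of two powers of $k$, the second with an exponent inversely proportional to the generalization error. As stated, the law is false, so it has no proof at full strength. With the model's own Gamma prior and Gaussian features, the failure rate decays more slowly than every power of $k$.

We give a short proof of a corrected law under the original hypotheses. The success probability of one trial has two obvious upper bounds, and on the instances that matter one of them is sharp. Each bound contributes one tail. For bounded precision and Gaussian bias we recover the claimed exponents, with an explicit formula and a slowly varying prefactor. For the Gamma prior we find the true rate $\exp(-\Theta(\sqrt{\log k}))$, and show that training lengthens the range of $k$ on which the intrinsic power law holds.

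## 1 Introduction

Repeated sampling turns inference compute into accuracy, and the resulting pass@$k$ curves are often close to power laws (Brown et al., 2024). Such laws arise when some instances have a very small chance of success per trial (Levi, 2024; Schaeffer et al., 2025). To connect this mechanism with training, Levi (2026) introduced the LID model. The main theorem of that paper, Theorem 4.3, says that after training on $N$ samples the failure rate satisfies

$$
\mathcal L_{\rm inf}(k;N)=\tilde P\,k^{-\beta}+\tilde P_N\,k^{-\tilde\gamma(N)}\bigl(1+o(1)\bigr)\qquad(k\to\infty).\tag{1}
$$

Here $\tilde P$ and $\tilde P_N$ are positive constants, $\beta$ is the tail index of the difficulty distribution, and $\tilde\gamma(N)=\Theta(1/\mathcal L_{\rm gen}(N))$ is positive. The key step in its proof is given as a sketch. This raises the question: *how much of (1) is true, and how little is needed to prove it?*

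**Setting.** A test instance has a prediction bias $B_N$ and a latent precision $\tau$. A trial succeeds when a Gaussian of variance $\sigma^2/\tau$ lands within $\delta$ of $B_N$. In standard units, a standard Gaussian must hit a window. This is unlikely only if the window is narrow or far from the origin.

**Overview and contributions.**

- **A counterexample.** Equation (1) fails in the LID model itself (Prop. 4.1). Its derivation omits the instances of high precision, and these dominate for large $k$.
- **A two-tail law with a short proof.** Under the original hypotheses, $\mathcal L_{\rm inf}$ is asymptotic to the sum of a narrow-window term and a far-window term (Thm. 4.2). The splitting follows from one pointwise estimate with two cases. It needs no limit $\delta\to0$, no independence of $B_N$ and $\tau$, and no Tauberian theorem.
- **The training-dependent exponent.** For Gaussian bias, the second term is a slowly varying function times $k^{-\gamma(N)}$, where
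$$
\gamma(N)=\frac{\sigma^2}{\tau_{\max}\,\mathcal L_{\rm gen}(N)}
$$
and $\tau_{\max}$ is the largest possible precision. The log–log slope tends to $\min\{\beta,\gamma(N)\}$ (Cor. 4.3). The remaining differences from (1) are unavoidable (Prop. 4.4).
- **The Gamma prior.** Here $\gamma(N)=0$. The intrinsic law $k^{-\beta}$ still holds until $\log k$ reaches order $1/\mathcal L_{\rm gen}(N)$, and fails beyond that scale (Prop. 5.1).

## 2 Related Work

**Inference-Time Scaling.** Levi (2024) derived a power law for pass@$k$ from a Beta distribution of failure probabilities. Schaeffer et al. (2025) related such laws to the left tail of the single-trial success probability in general. The closest work is Levi (2026). From it we take the model, the idea of separating low precision from large bias, and the constant in the intrinsic term. The exponent $\sigma^2/(\tau\operatorname{Var}B_N)$ at a fixed precision $\tau$ is implicit in the sketch of its Proposition E.3. We know of no other proof of (1), and of no earlier correction.

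**Regular Variation and Products.** Our Lemma B.2 is the easy, Abelian half of Karamata's theorem (Bingham et al., 1987, §1.7), and we include its standard proof. The far-window term involves a randomly scaled Gaussian. Tails of such products are well studied (Arendarczyk and Dębicki, 2011; Farkas and Hashorva, 2014). Two familiar principles from that subject guide our computations: a bounded factor acts through its largest values, and a product of two factors with Gaussian-type tails has an exponential-type tail. We prove the versions we need.

Sec. 3 sets up the model and Sec. 4 gives the counterexample and the corrected law. Sec. 5 applies the law to two priors, and Sec. 6 concludes. The main theorem is proved in App. B.

## 3 The Latent Instance Difficulty Setting

Fix a noise scale $\sigma>0$ and a tolerance $\delta>0$.

**Definition 3.1 (LID at inference).** A test instance carries a bias $B_N\in\mathbb R$ and a precision $\tau>0$. Given these, the noises $\eta_1,\dots,\eta_k$ are independent $\mathcal N(0,\sigma^2/\tau)$ variables, and trial $j$ succeeds if $|B_N-\eta_j|\le\delta$. With $S$ the conditional success probability of one trial,
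$$
\mathcal L_{\rm inf}(k;N)=\mathbb E\,(1-S)^k .
$$

**Assumption 3.2 (Difficulty tail).** $\mathbb P(\tau\le t)=t^{\beta/2}L(t)$, where $\beta>0$ and $L$ is slowly varying at $0$.

**Assumption 3.3 (Sub-Gaussian bias).** For some $v_N>0$ and all $b\ge0$, we have $\mathbb P(|B_N|\ge b)\le2e^{-b^2/(2v_N)}$.

**Comments.** (i) These are the hypotheses of Levi (2026), where the scale $v_N$ is taken to be of order $\mathcal L_{\rm gen}(N)$. That paper also assumes independence of $B_N$ and $\tau$, and a small-window expansion. (ii) The prior in the LID model is $\tau\sim\mathrm{Gamma}(\beta/2,1)$, for which $L(t)\to1/\Gamma(1+\beta/2)$. (iii) We write $\tau_{\max}\in(0,\infty]$ for the essential supremum of $\tau$. (iv) The *Gaussian case* means that $B_N\sim\mathcal N(0,v_N)$ independently of $\tau$.

### 3.1 Training Setup

Features are $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite, drawn independently of $\tau$. Labels are $\mathbf x^\top\boldsymbol\theta^*+\eta$, and $\hat{\boldsymbol\theta}$ is the ridge or least-squares fit to $N$ samples. Given the training set, the bias $B_N=\mathbf x^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)$ is exactly in the Gaussian case, with
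$$
v_N=(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)^\top\boldsymbol\Sigma\,(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)=\mathcal L_{\rm gen}(N).
$$
Because the label noise has a density, $v_N>0$ almost surely.

We condition on the training set, as in App. E.1 of Levi (2026). Without conditioning, the ridge bias is not sub-Gaussian, since it is affine in label noise that has no moments of order above $\beta$. The counterexample below applies to the averaged failure rate as well.

## 4 Theoretical Analysis of the Two-Tail Law

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Put
$$
R=\frac{\sqrt\tau}{\sigma},\qquad W=R\,(|B_N|-\delta),\qquad c_\delta=\sqrt{\frac2\pi}\,\frac{\delta}{\sigma}.
$$
By symmetry,
$$
S=\int_W^{W+2\delta R}\varphi(z)\,dz .\tag{2}
$$
Replacing $\varphi$ by its maximum, or extending the window to infinity, gives the two bounds
$$
S\le U:=c_\delta\sqrt\tau,\qquad S\le V:=\bar\Phi(W).\tag{3}
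$$

### 4.1 Failure of the stated law

**Proposition 4.1 (No power law for unbounded precision).** *In the Gaussian case with $\tau_{\max}=\infty$, we have $\mathcal L_{\rm inf}(k;N)=k^{-o(1)}$ for each $N$. In particular, (1) is false for the Gamma prior.*

*Proof.* Fix $T>0$. If $\tau>T$ and $|B_N|>\delta+\sigma\sqrt{2\log k/T}$, then $W>\sqrt{2\log k}$. On this event $S\le\frac12e^{-W^2/2}\le\frac1{2k}$, so $(1-S)^k\ge\frac12$. By independence,
$$
\mathcal L_{\rm inf}(k;N)\ \ge\ \mathbb P(\tau>T)\;\bar\Phi\!\left(\frac{\delta+\sigma\sqrt{2\log k/T}}{\sqrt{v_N}}\right).\tag{4}
$$
The right side is $k^{-\sigma^2/(Tv_N)+o(1)}$, and $T$ is arbitrary. On the other hand, (1) implies $\mathcal L_{\rm inf}=O(k^{-a})$ with $a=\min\{\beta,\tilde\gamma(N)\}>0$. ∎

The sketch in Levi (2026) treats $\tau$ near zero and $\tau$ in a compact range. It leaves out large $\tau$, where the exponent $\sigma^2/(\tau v_N)$ tends to zero.

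**Remark (other readings).** Averaging over training sets does not restore (1). The bound (4) increases with $v_N$, and $v_N$ exceeds some $v_0>0$ with positive probability. Nor does it help to replace $S$ by its small-window form $\min\{1,\,c_\delta\sqrt\tau\,e^{-B_N^2\tau/(2\sigma^2)}\}$. That quantity is $O(1/k)$ on the event above, once $\tau$ is also restricted to a bounded interval of positive probability.

### 4.2 Inference scaling law $\mathcal L_{\rm inf}$ vs. $k$

Define
$$
\tilde P(k)=\frac{\Gamma(1+\beta)}{c_\delta^{\beta}}\,L(k^{-2}),\qquad Q_N(k)=\mathbb E\,e^{-kV},\qquad \gamma(N)=\frac{\sigma^2}{\tau_{\max}\,v_N},
$$
with $\gamma(N)=0$ when $\tau_{\max}=\infty$.

**Theorem 4.2 (Corrected two-tail law).** *Under Assumptions 3.2 and 3.3, as $k\to\infty$,*
$$
\mathcal L_{\rm inf}(k;N)=\Bigl[\tilde P(k)\,k^{-\beta}+Q_N(k)\Bigr]\bigl(1+o(1)\bigr),\tag{5}
$$
*uniformly over any set of $N$ on which $v_N$ is bounded. For fixed $N$, the second term behaves as follows.*

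*(a) In the Gaussian case, $Q_N(k)=\tilde P_N(k)\,k^{-\gamma(N)}$ with $\tilde P_N$ positive and slowly varying. Moreover, $Q_N(k)\sim\Gamma(1+\gamma(N))\,\mathbb P(V\le1/k)$.*

*(b) If $\tau_{\max}<\infty$, then $Q_N(k)=o(k^{-\gamma(N)})$, whether or not the bias is Gaussian.*

When $L$ has a positive finite limit, $\tilde P(k)$ may be replaced by a constant. For the Gamma prior this is the constant of Levi (2026),
$$
\tilde P=\frac{2\,\Gamma(\beta)}{\Gamma(\beta/2)\,c_\delta^{\beta}} .\tag{6}
$$
Assumption 3.3 alone cannot give a power-law lower bound for $Q_N$. For example, if $|B_N|\le\delta$ then $Q_N(k)\le e^{-k/2}$.

**Corollary 4.3 (Effective exponent).** *Under Assumption 3.2, in the Gaussian case, for fixed $N$ and $\rho>1$,*
$$
\beta_{\rm eff}(N;[k,\rho k]):=\frac{\log\mathcal L_{\rm inf}(k;N)-\log\mathcal L_{\rm inf}(\rho k;N)}{\log\rho}\ \longrightarrow\ \min\{\beta,\gamma(N)\}.
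$$
*If $\gamma(N)>\beta$, the same holds for every bias satisfying Assumption 3.3.*

### 4.3 Why the corrections are needed

Even for bounded precision, (5) differs from (1) in two ways. The second prefactor varies slowly with $k$, and the factor $1+o(1)$ multiplies both terms. Neither change can be undone.

**Proposition 4.4 (Sharpness).** *Suppose Assumption 3.2 holds, and consider the Gaussian case.*

*(a) If $0<\gamma(N)<\beta$, then $\mathcal L_{\rm inf}(k;N)$ is not asymptotic to $Ck^{-a}$ for any $C,a>0$.*

*(b) If $v_N>v_{N'}$, then $\mathcal L_{\rm inf}(k;N)-\mathcal L_{\rm inf}(k;N')\ge k^{-\beta-2+o(1)}$.*

By (b), equation (1) cannot hold for both $N$ and $N'$ with the same $\tilde P$ once $\tilde\gamma(N)$ and $\tilde\gamma(N')$ exceed $\beta+2$. So for Gaussian bias with $v_N\to0$, the statement (1) fails for *every* prior satisfying Assumption 3.2.

## 5 Results for Two Priors

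Throughout this section we are in the Gaussian case, with $v_N=\mathcal L_{\rm gen}(N)$.

### 5.1 Test Case I: Bounded precision

Condition the Gamma prior on the event $\tau\le T$, which has probability $p_T$. With $\tilde P$ as in (6), Thm. 4.2 gives
$$
\mathcal L_{\rm inf}(k;N)\sim\frac{\tilde P}{p_T}\,k^{-\beta}+\tilde P_N(k)\,k^{-\gamma(N)},\qquad\gamma(N)=\frac{\sigma^2}{T\,\mathcal L_{\rm gen}(N)} .
$$
These are the exponents predicted by Levi (2026). The limiting slope rises as the generalization error falls, and equals $\beta$ exactly when $\mathcal L_{\rm gen}(N)\le\sigma^2/(\beta T)$.

### 5.2 Test Case II: The Gamma prior

**Proposition 5.1 (Rate and crossover).** *Let $\tau\sim\mathrm{Gamma}(\beta/2,1)$ and $k\to\infty$.*

*(a) For fixed $N$,*
$$
\mathcal L_{\rm inf}(k;N)=\exp\Bigl(-(2+o(1))\,\sigma\sqrt{(\log k)/v_N}\Bigr).
$$

*(b) Let $N$ depend on $k$, with $v_N$ bounded. If $\limsup v_N\log k<4\sigma^2/\beta^2$, then $\mathcal L_{\rm inf}(k;N)\sim\tilde Pk^{-\beta}$. Conversely, there is a constant $C=C(\beta,\delta,\sigma)$ such that $v_N\log k\ge C$ implies $\mathcal L_{\rm inf}(k;N)\ge k^{-\beta/2}$ for large $k$.*

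The quantity $1/\mathcal L_{\rm gen}(N)$ therefore still governs the original model. It sets the number of decades of $k$ over which the slope $\beta$ is seen.

## 6 Discussion and Conclusion

The two tails of the LID model are the Laplace transforms of the two bounds in (3). The first depends on the prior near zero. The second depends on the bias and on the upper end of the prior, because a precise target rarely strays far enough to meet a wrong prediction. With bounded precision, training raises the second exponent until the first takes over. With the Gamma prior, training postpones the point at which the curve flattens.

**Limitations.** We prove a corrected theorem in place of (1), which is false. The splitting (5) holds under the original hypotheses, but our positive second exponent needs bounded precision, and we show that it is attained only for Gaussian bias. Our results are asymptotic in $k$ at fixed $\delta$. They do not contradict the experiments of Levi (2026), which measure slopes over finite windows.

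## A Notation and standard facts

Dividing $B_N$ and $\delta$ by $\sigma$, and $v_N$ by $\sigma^2$, we take $\sigma=1$ from now on, so that $R=\sqrt\tau$. We write $B,v,\gamma,Q$ for $B_N,v_N,\gamma(N),Q_N$. We allow real $k$ and put $\ell=\log k$.

A positive measurable function $f$ is *slowly varying* at infinity if $f(uk)/f(k)\to1$ for every $u>0$, and similarly at zero. Such a function satisfies $f(k)=k^{o(1)}$ (Bingham et al., 1987, Prop. 1.3.6).

We use the Mills ratio bounds (Gordon, 1941; Birnbaum, 1942)
$$
y\le\frac{\varphi(y)}{\bar\Phi(y)}\le y+1\qquad(y\ge0).\tag{7}
$$
The middle term is $-(\log\bar\Phi)'(y)$, so integration gives
$$
\left|\log\frac{\bar\Phi(y)}{\bar\Phi(y')}-\frac{y'^2-y^2}{2}\right|\le|y'-y|\qquad(y,y'\ge0).\tag{8}
$$
It also gives $\bar\Phi(y)\le\frac12e^{-y^2/2}$ and $\bar\Phi(y+h)\le e^{-hy}\,\bar\Phi(y)$ for $y,h\ge0$. By (8), $\log\bar\Phi(y)\sim-y^2/2$ as $y\to\infty$.

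## B Proof of the two-tail law

### B.1 One of the two bounds is sharp

**Lemma B.1.** *As $k\to\infty$, uniformly over $R>0$ and $|B|\le\ell^{2/3}$,*
$$
(1-S)^k=\bigl(1+o(1)\bigr)\bigl(e^{-kU}+e^{-kV}\bigr)+O\bigl(e^{-\ell^2}\bigr).
$$

*Proof.* By (3), each of $(1-S)^k$, $e^{-kU}$ and $e^{-kV}$ is at most $e^{-kS}$. So we may assume $kS\le\ell^2$. Then $kS^2\to0$, and $(1-S)^k=(1+o(1))e^{-kS}$. It now suffices to show that one of $kU,kV$ equals $kS+o(1)$ and that the other is at least $\ell^2$.

*Case 1: $W\le\sqrt\ell$.* Here $kV\ge k\bar\Phi(\sqrt\ell)=k^{1/2+o(1)}$. The window in (2) has a nonnegative midpoint, so it contains the interval of length $\delta R$ that starts at $\max\{W,0\}$. Hence
$$
\ell^2/k\ \ge\ S\ \ge\ \min\{\delta R,1\}\,\varphi(\sqrt\ell+1),
$$
which forces $R\le k^{-1/2+o(1)}$. On the window, $|z|\le R(|B|+\delta)$ and $\varphi(z)\ge\varphi(0)(1-z^2/2)$. Therefore
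$$
0\le k(U-S)\le\tfrac12\,k\,c_\delta R^3(|B|+\delta)^2\le k^{-1/2+o(1)} .
$$

*Case 2: $W>\sqrt\ell$.* Since $W\le R|B|$, we have $R>\ell^{-1/6}$. Thus $kU\ge\ell^2$ for large $k$, and $RW>\ell^{1/3}$. With $\varepsilon=e^{-2\delta\ell^{1/3}}$,
$$
V-S=\bar\Phi(W+2\delta R)\le e^{-2\delta RW}\,V\le\varepsilon V .
$$
So $V\le2S$ for large $k$, and $0\le k(V-S)\le2\varepsilon\ell^2\to0$. ∎

### B.2 Averaging over instances

**Lemma B.2.** *Let $X>0$ have distribution function $F$, positive on $(0,\infty)$. Suppose that for some $a\ge0$ and every $u>0$ we have $F(us)/F(s)\to u^a$ as $s\downarrow0$. Then $\mathbb E\,e^{-kX}\sim\Gamma(1+a)\,F(1/k)$.*

*Proof.* By Fubini's theorem,
$$
\mathbb E\,e^{-kX}=\int_0^\infty e^{-u}F(u/k)\,du.\tag{9}
$$
The ratio $F(2s)/F(s)$ converges as $s\downarrow0$, so it is bounded on $(0,\infty)$ by some $D\ge1$. Iterating gives $F(u/k)/F(1/k)\le D(1+u)^{\log_2D}$. Divide (9) by $F(1/k)$ and use dominated convergence. ∎

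*Proof of (5).* Assumption 3.2 gives $\mathbb P(U\le s)=(s/c_\delta)^\beta L(s^2/c_\delta^2)$. By Lemma B.2,
$$
\mathbb E\,e^{-kU}\sim\tilde P(k)\,k^{-\beta}=k^{-\beta+o(1)} .
$$
Now take expectations in Lemma B.1. The excluded event $|B|>\ell^{2/3}$ has probability at most $2e^{-\ell^{4/3}/(2v)}$, and all three integrands lie in $[0,1]$. Hence
$$
\mathcal L_{\rm inf}(k;N)=\bigl(1+o(1)\bigr)\bigl(\mathbb E\,e^{-kU}+Q(k)\bigr)+O\bigl(e^{-\ell^2}+e^{-\ell^{4/3}/(2v)}\bigr).
$$
The last term decays faster than every power of $k$, uniformly for bounded $v$. It is therefore $o(\mathbb E\,e^{-kU})$. ∎

### B.3 The exponent of the second tail

Let $F(s)=\mathbb P(V\le s)$. For $s<\frac12$, define $z>0$ by $\bar\Phi(z)=s$. Then $z\to\infty$ as $s\downarrow0$, and
$$
F(s)=\mathbb P(W\ge z)=\mathbb P\bigl(|B|\ge\delta+z/R\bigr).\tag{10}
$$

*Proof of Thm. 4.2(a).* By Lemma B.2, it is enough to show that $F(us)/F(s)\to u^\gamma$ for each $u>0$. Define $z'$ by $\bar\Phi(z')=us$, and put
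$$
y_r=\frac{\delta+z/r}{\sqrt v},\qquad y'_r=\frac{\delta+z'/r}{\sqrt v}.
$$
By (10), $F(s)=2\,\mathbb E\,\bar\Phi(y_R)$ and $F(us)=2\,\mathbb E\,\bar\Phi(y'_R)$.

Fix $0<r_0<r_1<\sqrt{\tau_{\max}}$. The event $R\le r_0$ contributes at most $2\bar\Phi(y_{r_0})$ to $F(s)$, while $F(s)\ge2\,\mathbb P(R>r_1)\,\bar\Phi(y_{r_1})$. Since $y_{r_0}/y_{r_1}\to r_1/r_0>1$, this event carries a vanishing fraction of $F(s)$. The same holds for $F(us)$.

By (7), $|z'-z|\le|\log u|/\min\{z,z'\}\to0$, and then (8) gives $(z'^2-z^2)/2\to-\log u$. So, uniformly in $r>r_0$, we have $y'_r-y_r\to0$ and
$$
\frac{y_r'^2-y_r^2}{2}=\frac{z'^2-z^2}{2vr^2}+\frac{\delta(z'-z)}{vr}=-\frac{\log u}{vr^2}+o(1).
$$
By (8) again, $\bar\Phi(y'_r)=(1+o(1))\,u^{1/(vr^2)}\,\bar\Phi(y_r)$ uniformly in $r>r_0$.

Up to a factor $1+o(1)$, the ratio $F(us)/F(s)$ is thus a weighted mean of $u^{1/(vR^2)}$ over $r_0<R\le\sqrt{\tau_{\max}}$. Its limit points lie between $u^{1/(vr_0^2)}$ and $u^\gamma$. Let $r_0\uparrow\sqrt{\tau_{\max}}$. ∎

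*Proof of Thm. 4.2(b).* Write $T=\tau_{\max}$. By (7), $e^{-z^2/2}\le\sqrt{2\pi}\,(z+1)s$. Combining this with (10) and Assumption 3.3,
$$
F(s)\le2e^{-\gamma(z+\delta\sqrt T)^2/2}\le2\Bigl(\sqrt{2\pi}\,(z+1)\,e^{-\delta\sqrt T\,z}\Bigr)^{\gamma}s^\gamma=o(s^\gamma).
$$
In particular $F(s)/s^\gamma$ is bounded on $(0,\infty)$. Dominated convergence in (9) gives $k^\gamma Q(k)\to0$. ∎

### B.4 Effective log–log slope

*Proof of Cor. 4.3.* In the Gaussian case, replacing $k$ by $\rho k$ multiplies the two terms of (5) by $\rho^{-\beta}+o(1)$ and $\rho^{-\gamma}+o(1)$. This settles the case $\beta=\gamma$. Otherwise the terms are $k^{-\beta+o(1)}$ and $k^{-\gamma+o(1)}$, and the one with the larger exponent is negligible. For a general bias with $\gamma>\beta$, the second term is negligible by Thm. 4.2(b). ∎

## C Sharpness of the corrected law

*Proof of Prop. 4.4.* (a) By Thm. 4.2, $\mathcal L_{\rm inf}(k;N)\sim Q(k)$. This is both $k^{-\gamma+o(1)}$ and $o(k^{-\gamma})$, and no function $Ck^{-a}$ has both properties.

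(b) Put $v'=v_{N'}<v$. Couple the two biases as $\sqrt v\,G$ and $\sqrt{v'}\,G$, with the same standard Gaussian $G$ and the same $R$. Call the two success probabilities $S$ and $S'$. As a function of $b=|B|$, the integral (2) satisfies
$$
-\partial_bS=R\,\varphi\bigl(R(b+\delta)\bigr)\bigl(e^{2\delta bR^2}-1\bigr)\ \ge\ 2\delta b\,R^3\,\varphi\bigl(R(b+\delta)\bigr)\ \ge\ 0 .\tag{11}
$$
So $S\le S'$ everywhere.

Consider the event $\{1\le|G|\le2,\ 1/k<R\le2/k\}$. By Assumption 3.2 it has probability $k^{-\beta+o(1)}$. On it, $S'\le2c_\delta/k$ by (3), and integrating (11) gives $S'-S\ge\delta(v-v')\varphi(1)\,k^{-3}$ for large $k$. By convexity,
$$
(1-S)^k-(1-S')^k\ \ge\ k(S'-S)(1-S')^{k-1}\ \ge\ c\,k^{-2}
$$
on this event, for some $c>0$ independent of $k$. The left side is nonnegative elsewhere, so taking expectations proves the claim. ∎

## D The Gamma prior

*Proof of Prop. 5.1.* Put $A=\sqrt{\ell/v}$, which tends to infinity in both parts. A Gamma variable of fixed shape and rate $1$ exceeds $t$ with probability $e^{-(1+o(1))t}$.

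*Upper bound.* Fix $0<\theta<1$. If $W\le\theta\sqrt{2\ell}$, then $kV\ge k^{1-\theta^2+o(1)}\ge\ell^2$. Otherwise, the arithmetic–geometric mean inequality gives
$$
\tau+\frac{B^2}{2v}\ \ge\ \sqrt{2/v}\;R|B|\ >\ 2\theta A .
$$
The left side has the law $\mathrm{Gamma}((\beta+1)/2,1)$. Hence
$$
Q(k)\le e^{-\ell^2}+e^{-(2\theta+o(1))A}.\tag{12}
$$

*Lower bound.* Inequality (4) holds for every $T>0$. Taking $T=A$ gives
$$
-\log\mathcal L_{\rm inf}(k;N)\le\bigl(1+o(1)\bigr)\Bigl[A+\tfrac12\bigl(\delta/\sqrt v+\sqrt{2A}\bigr)^2\Bigr].\tag{13}
$$

(a) For fixed $v$, the bracket in (13) is $(2+o(1))A$. Since $A=o(\ell)$, equations (5) and (12) give $-\log\mathcal L_{\rm inf}\ge(2\theta+o(1))A$. Let $\theta\uparrow1$.

(b) Note that $A=\ell/\sqrt{v\ell}$. If $\limsup v\ell<4/\beta^2$, choose $\theta$ so that $\liminf2\theta A/\ell>\beta$. Then (12) gives $Q(k)=o(k^{-\beta})$, and the uniformity in (5) yields $\mathcal L_{\rm inf}\sim\tilde Pk^{-\beta}$.

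If instead $v\ell\ge C$, the bracket in (13) is at most
$$
3A+\frac{\delta^2}{v}\ \le\ \Bigl(\frac{3}{\sqrt C}+\frac{\delta^2}{C}\Bigr)\ell .
$$
For $C$ large enough this is at most $\beta\ell/3$, so $\mathcal L_{\rm inf}\ge k^{-\beta/2}$ for large $k$. ∎
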